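# The Value of One More Finalist in the Presence of Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee that undervalues one group of applicants selects a weaker set of finalists than it could. Kleinberg and Raghavan showed that the Rooney Rule can recover part of this loss, and later work showed that proportional constraints recover nearly all of it in large selections. We ask how many additional finalists a biased committee needs in order to do at least as well as a committee with no bias at all.

For two groups, one is enough. If potentials come from a power law, or from any other distribution that is regular in the sense of auction theory, then a Rooney Rule with $k+1$ finalists achieves at least the expected utility of the true top $k$. This holds for every pool size and every level of bias, and the rule uses no knowledge of the distribution or the bias. Without a rule, the number of extra finalists needed can grow linearly in $k$. For $g$ groups, $g-1$ extra finalists suffice, even if every candidate has a different distribution, and no smaller number suffices in general. These results extend to a hierarchy of distributions in which the worst-case cost of bias at level $r\le k$ is exactly $r(g-1)$ finalists.

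## 1 Introduction

An organization that suspects bias in its hiring committee can try to remove the bias, or it can constrain the committee's choices. Kleinberg and Raghavan [10] analyzed the best-known constraint, the *Rooney Rule*, which reserves one place among $k$ finalists for the affected group. For power law potentials, they determined when a biased committee does better with the Rule than without it. The answer depends in an intricate way on the bias, the sizes of the groups, and the exponent of the power law.

Later work compared the constrained committee with an unbiased one. For two groups with uniformly distributed potentials, Celis, Mehrotra and Vishnoi [6] showed that a proportional constraint recovers a $1-O(1/k)$ fraction of the unbiased utility. They noted that unbounded distributions might require other techniques. Mehrotra, Pradelski and Vishnoi [11] treated intersecting groups and more general distributions, and showed that proportional constraints on the intersections bring the expected ratio of the two utilities to $1$ in the limit. These guarantees are approximate and concern long lists, while the Rooney Rule is usually applied to very short ones.

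**A third option: a longer list.** The organization can also make room for more finalists. This suggests measuring the cost of bias in slots: how much longer must a biased list be to match the unbiased list of length $k$? The question is in the spirit of Bulow and Klemperer [5], who showed that one more bidder is worth more to a seller than an optimally designed auction. Results in that tradition, such as [2, 3], typically enlarge the set of competitors. Here the applicants stay the same and only the list grows. To our knowledge, the question has not been studied for biased selection.

One might guess that about $\sqrt k$ extra slots are needed, since the composition of the true top $k$ fluctuates by that much. We show that the answer does not grow with $k$.

### 1.1 A Model of Selection with Extra Finalists

**Groups and potentials.** There are $N$ applicants, partitioned into nonempty groups $G_1,\dots,G_g$ of sizes $n_1,\dots,n_g$. Their *potentials* are independent positive random variables with finite means and no atoms. As in [10], the *utility* of a set of finalists is the sum of their potentials. We write $\mathrm{OPT}_k$ for the expected sum of the $k$ largest potentials.

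**Biased rankings.** The committee ranks each group correctly, but its comparisons across groups may be arbitrary. With two groups, we speak of $m$ $X$-candidates and $n$ $Y$-candidates. The bias is *against $X$* if, whenever the committee ranks an $X$-candidate above a $Y$-candidate, the $X$-candidate has the higher potential.

The *power law model* of [10] is the case in which $m=\alpha n$, every potential satisfies $\Pr[Z>t]=t^{-(1+\delta)}$ for $t\ge1$, and the committee divides the potentials of $X$-candidates by $\beta>1$. Under *infinite bias*, the committee lists the groups one after another in a fixed order.

**Rules.** The *$\ell$th-order Rooney Rule* [10] selects the top $\ell$ $X$-candidates and fills the remaining slots in the committee's order. A *quota* $(a_1,\dots,a_g)$ selects the top $a_i$ members of $G_i$, or all of them if $a_i>n_i$. A fractional $a_i$ is first rounded at random to an adjacent integer, preserving its mean. Systematic rounding does this while keeping the total between the floor and ceiling of $\sum_i a_i$.

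**The spread of a distribution.** Our bounds depend on the distributions through one parameter.

**Definition 1.** For $r>0$, a distribution with cumulative distribution function $F$ has *spread at most $r$* if
$$t^{1/r}\,\frac{1-F(t)}{F(t)}$$
is nonincreasing in $t>0$. The expression is $+\infty$ where $F(t)=0$.

The condition becomes weaker as $r$ grows. For $r=1$ it is the *quasi-regularity* of Feng and Jin [8], who trace it to Hartline and Roughgarden. Every distribution that is regular in Myerson's sense is quasi-regular [8], including the uniform and exponential distributions. A power law with exponent $1+\delta$ has spread at most $1/(1+\delta)$, since the expression is then $1/F(t)$ on its support.

### 1.2 Main Questions and Results

Our first result is that a single extra finalist offsets any bias against one of two groups.

**Theorem 1.1.** *Suppose there are two groups whose potentials have a common distribution of spread at most $1$. Let $1\le k<N$ and $\ell=\lceil km/N\rceil$. For every bias against $X$, the $\ell$th-order Rooney Rule with $k+1$ finalists has expected utility at least $\mathrm{OPT}_k$.*

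When $X$ makes up at most a $1/k$ fraction of the pool, this is the ordinary Rooney Rule. In particular, in the power law model with $\alpha\le 1$, three finalists chosen under the Rule are worth at least as much as the best two, for all $\beta$, $\delta$ and $n$.

The extra finalist does not achieve this without the Rule.

**Proposition 1.2.** *In the power law model, let $c=\alpha\beta^{-(1+\delta)}$. As $n\to\infty$ and then $k\to\infty$, an unconstrained committee needs $(\Lambda+o(1))k$ finalists to reach $\mathrm{OPT}_k$, where*
$$\Lambda=\frac{(1+c)(1+\alpha)^{1/\delta}}{(1+\beta c)^{(1+\delta)/\delta}}>1 .$$

As $\beta\to\infty$, the factor $\Lambda$ tends to $(1+\alpha)^{1/\delta}$, which is arbitrarily large for small $\delta$.

**More groups and other spreads.** In general, we give each group a base of $r$ slots and divide $k-r$ further slots proportionally.

**Theorem 1.3.** *Suppose the potentials have a common distribution of spread at most $r$, where $r$ is real and $0<r\le k\le N$. The quota $a_i=r+(k-r)n_i/N$, which has $k+r(g-1)$ slots in expectation, has expected utility at least $\mathrm{OPT}_k$.*

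In the power law model, then, bias costs at most $1/(1+\delta)$ of a slot. The theorem also gives a guarantee when the list cannot be lengthened: with exactly $k\ge2$ finalists, a quota recovers a $1-\frac{1}{(1+\delta)k}$ fraction of $\mathrm{OPT}_k$. Corollary 2.4 states this for every spread, and so extends the rate that [6] obtained for the uniform distribution.

**Generalization to non-identical distributions.** The same number of slots suffices when candidates differ from one another in advance, both across and within groups.

**Theorem 1.4.** *Let $1\le r\le k\le N$ be integers, and suppose each potential has its own distribution, of spread at most $r$. Then some integer quota with $k+r(g-1)$ slots has expected utility at least $\mathrm{OPT}_k$.*

The quota now depends on the distributions. We will see that the group composition of a single unbiased shortlist, drawn from an independent pool, is enough to set it.

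**Optimality.** By a *procedure* we mean any way of choosing finalists from the committee's ranking and the group labels. It may randomize, and it may know the distributions and the bias.

**Theorem 1.5.** *For all integers $g\ge2$ and $1\le r\le k$, and all $\varepsilon>0$, there are group sizes and a common distribution of spread at most $r$ with the following property. Under infinite bias, every procedure that selects at most $k+r(g-1)-\varepsilon$ finalists in expectation has expected utility less than $\mathrm{OPT}_k$. For $r=1$, the distribution can be a power law.*

So for integers $r\le k$, the worst-case cost of bias is exactly $r(g-1)$ slots. The case $r=k$ shows that some assumption on the distribution is needed. Without one, the answer is the trivial list of length $gk$ that takes $k$ candidates from every group.

Our proofs compare each distribution with an extremal one, for which the expression in Definition 1 is constant. This method comes from reliability theory [1, 4]. In related work on order statistics, Feng and Jin [8] showed that quasi-regularity passes from independent variables to their order statistics. We need two other properties, which compare different sample sizes (Theorem 2.3) and different ranks (Lemma 3.1).

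### 1.3 An Illustrative Special Case: Two Equal Groups

Take the power law model with $\alpha=\delta=1$, infinite bias, and $n$ large. Measure utility in units of the expected potential of the best $Y$-candidate. The top candidates in either group are then worth $1,\frac12,\frac38,\frac5{16},\dots$, and the top candidates in the whole pool are worth $\sqrt2$ times as much. For $k=10$ we get the following values.

| Committee | Finalists | Expected utility |
|---|---|---|
| Unbiased | 10 | 4.98 |
| Biased, no rule | 10 | 3.52 |
| Biased, no rule | 19 | 4.89 |
| Biased, no rule | 20 | 5.01 |
| Biased, five slots reserved | 10 | 4.92 |
| Biased, five slots reserved | 11 | 5.17 |

The example suggests why the guess of $\sqrt k$ is wrong. A fixed quota does misplace about $\sqrt k$ finalists. But they are close to the margin, and each costs only about a $1/\sqrt k$ fraction of the value of a marginal finalist. The total loss is therefore comparable to the value of one slot. Our theorems replace this heuristic with an inequality that holds for every $k$.

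### 1.4 A Rank-Shifting Effect

The role of Definition 1 can be seen in a short calculation. The $j$th best of $n$ draws from a density $f$ has density proportional to $F^{n-j}(1-F)^{j-1}f$. Utility counts each outcome in proportion to its value, so multiply this density by $t$. Then divide by the density of the $(j-1)$st best. The ratio is proportional to $t(1-F(t))/F(t)$, which is nonincreasing when the spread is at most $1$.

In other words, weighting a candidate by their value promotes them by at most one rank. An unbiased committee has the advantage of selecting a candidate precisely when that candidate's value is high, and this calculation limits the advantage to about one slot. Section 3 makes the argument precise.

## 2 Extra Finalists with Identical Distributions

### 2.1 Preliminaries

Let $Z$ have the common distribution $F$. For $0<u<1$, define
$$Q(u)=\inf\{t:F(t)\ge1-u\},\qquad \rho(u)=Q(u)\Big(\frac{u}{1-u}\Big)^r .$$
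Since $F$ has no atoms, $F(Q(u))=1-u$. Thus $\rho(u)$ is the $r$th power of the expression in Definition 1 at $t=Q(u)$. As $Q$ is nonincreasing, spread at most $r$ implies that $\rho$ is nondecreasing.

Let $S_n(j)$ be the expected sum of the top $j$ of $n$ draws, with $S_n(j)=n\mathbb E[Z]$ for $j\ge n$. We extend $S_n$ to $[0,\infty)$ by linear interpolation. Then $S_n$ is concave, and $S_n(a)$ is the expected utility of a quota $a$ in a group of size $n$.

Let $R_n(j)=n\mathbb E[Z]-S_n(j)$ be the expected potential left unselected. A candidate is unselected when at least $j$ others are better, so for integers $j$,
$$R_n(j)=n\int_0^1Q(u)P_{n,j}(u)\,du,\qquad P_{n,j}(u)=\Pr[\mathrm{Bin}(n-1,u)\ge j].\tag{1}$$

We also use Chebyshev's association inequality: two nondecreasing functions of the same real random variable have nonnegative covariance.

### 2.2 The Case of Two Groups

Here $r=1$. Let $a=\lceil km/N\rceil$ and $b=k+1-a=1+\lfloor kn/N\rfloor$. Since $k<N$, we have $1\le a\le\min(k,m)$ and $1\le b\le\min(k,n)$. By (1), the quota $(a,b)$ exceeds $\mathrm{OPT}_k$ by
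$$R_N(k)-R_m(a)-R_n(b)=\int_0^1Q(u)W(u)\,du,\tag{2}$$
where $W=NP_{N,k}-mP_{m,a}-nP_{n,b}$. The function $W$ does not depend on the distribution. We need two facts about it, both proved in Appendix A.

**Lemma 2.1.** *There is $u_0\in[0,1]$ such that $W\le0$ on $(0,u_0)$ and $W\ge0$ on $(u_0,1)$.*

**Lemma 2.2.** $\displaystyle\int_0^1\frac{1-u}{u}\,W(u)\,du\ge0$.

*Proof of Theorem 1.1.* We first show that (2) is nonnegative. This is clear if $W\ge0$. Otherwise $W$ takes both signs, by Lemma 2.2, and so $0<u_0<1$. Since $\rho$ is nondecreasing, $(\rho(u)-\rho(u_0))W(u)\ge0$ for all $u$. Hence
$$\int_0^1Q(u)W(u)\,du=\int_0^1\rho(u)\frac{1-u}{u}W(u)\,du\ \ge\ \rho(u_0)\int_0^1\frac{1-u}{u}W(u)\,du\ \ge\ 0 .$$

The $a$th-order Rooney Rule differs from the quota $(a,b)$ only by replacing some $Y$-candidates with $X$-candidates whom the committee ranks above them. The bias is against $X$, so each replacement increases the utility. ∎

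### 2.3 The General Case

At a fixed selection rate, a large pool yields more utility per applicant than a small one. The next theorem says that a base of $r$ slots reverses this comparison, and that this property characterizes the spread.

**Theorem 2.3.** *A distribution has spread at most $r$ if and only if, for every $s\ge0$, the quantity*
$$T_n(s)=\frac{S_n(r+ns)}{n}$$
*is nonincreasing in $n$.*

*Proof.* We prove here that the spread condition implies monotonicity. The converse is in Appendix A.

Fix $n\ge2$ and an integer $1\le j<n$. Let $x_j$ be the $j$th largest of the first $n-1$ draws, and let $Z_n$ be the last draw. The members of the first $n-1$ draws that lie in the overall top $j$ are their own top $j$, except that $x_j$ drops out when $Z_n>x_j$. By symmetry,
$$\frac{n-1}{n}S_n(j)=S_{n-1}(j)-\mathbb E\big[x_j\mathbf 1_{Z_n>x_j}\big]=S_{n-1}(j)-\mathbb E[Q(U)\,U],\tag{3}$$
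where $U=1-F(x_j)$ has the distribution $\mathrm{Beta}(j,n-j)$.

Suppose $j>r$, and let $s_j=(j-r)/n$. Then $r+ns_j=j$ and $r+(n-1)s_j=j-s_j$, with $0<s_j<1$. Since $S_{n-1}(j-s_j)=S_{n-1}(j)-s_j\mathbb E[Q(U)]$, equation (3) gives
$$(n-1)\big(T_{n-1}(s_j)-T_n(s_j)\big)=\mathbb E[Q(U)(U-s_j)].$$
Multiplying the density of $U$ by $((1-u)/u)^r$ gives a positive multiple of the density of $U'\sim\mathrm{Beta}(j-r,\,n-j+r)$. The mean of $U'$ is exactly $s_j$. So for some $C>0$,
$$T_{n-1}(s_j)-T_n(s_j)=C\cdot\mathrm{Cov}\big(\rho(U'),U'\big).\tag{4}$$
This is nonnegative because $\rho$ is nondecreasing.

For integers $j>r$ with $j\ge n$, again put $s_j=(j-r)/n$. Then $r+(n-1)s_j\ge n-1$, so $T_{n-1}(s_j)=\mathbb E[Z]\ge T_n(s_j)$.

Next, $S_{n-1}(j)/(n-1)\ge S_n(j)/n$ for every integer $j\ge0$. This follows from (3) when $1\le j<n$, and is an equality otherwise. Interpolating gives $T_{n-1}(0)\ge T_n(0)$.

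Between consecutive points of $\{0\}\cup\{s_j:j>r\}$, the function $T_n$ is linear and $T_{n-1}$ is concave. The inequality therefore extends to all $s\ge0$. ∎

*Proof of Theorem 1.3.* Take $s=(k-r)/N$. Then
$$S_{n_i}(a_i)=n_iT_{n_i}(s)\ge n_iT_N(s)=\frac{n_i}{N}S_N(k).$$
Summing over $i$ proves the theorem. ∎

**Corollary 2.4.** *Suppose the potentials have a common distribution of spread at most $r$, and $rg\le k\le N$. The quota $a_i=r+(k-rg)n_i/N$ has $k$ slots and expected utility at least*
$$\Big(1-\frac{r(g-1)}{k}\Big)\mathrm{OPT}_k .$$

*Proof.* The preceding proof does not need $k$ to be an integer. Apply it to $k'=k-r(g-1)\ge r$, and note that $S_N(k')\ge(k'/k)S_N(k)$ by concavity. ∎

## 3 Extra Finalists with Non-Identical Distributions

When each candidate has their own distribution, the symmetry behind (3) is lost. The rank-shifting effect of Section 1.4 survives in the following form.

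**Lemma 3.1.** *Let $r$ be a positive integer, and let $x_1>\dots>x_n$ be the sorted values of independent potentials, each of spread at most $r$. For $r<j\le n$ and $y\ge0$,*
$$\mathbb E\big[x_j\mathbf 1_{x_j>y}\big]\le\mathbb E[x_j]\,\Pr[x_{j-r}>y].$$

The proof is in Appendix B. It first treats the extremal distributions, using Newton's inequalities, and then reduces the general case to them. With the lemma we obtain an expanded form of Theorem 1.4.

**Theorem 3.2.** *Under the hypotheses of Theorem 1.4, draw an independent copy of the pool, and let $J_i$ be the number of members of $G_i$ among its top $k-r$. Apply the quota $a_i=J_i+r$ to the original pool. Then every group contributes at least as much expected utility as it contributes to $\mathrm{OPT}_k$.*

*Proof.* Fix a group $G_i$, with sorted potentials $x_1>x_2>\cdots$. For $j\le\min(k,n_i)$, let $y_j$ be the $(k+1-j)$th largest potential outside $G_i$, or $0$ if there are too few outsiders.

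The $j$th best member of $G_i$ is in the top $k$ exactly when at most $k-j$ outsiders are better, that is, when $x_j>y_j$. For $j>r$, the $(j-r)$th best member is in the top $k-r$ exactly when at most $k-j$ outsiders are better. The threshold is the same in both cases, and so
$$\Pr[J_i+r\ge j]=\Pr[x_{j-r}>y_j].$$

Since $y_j$ is independent of the potentials in $G_i$, we can condition on it and apply Lemma 3.1. This gives
$$\mathbb E\big[x_j\mathbf 1_{x_j>y_j}\big]\le\mathbb E[x_j]\,\Pr[J_i+r\ge j].$$
For $j\le r$ the same inequality holds because the probability on the right is $1$.

Now sum over $j\le\min(k,n_i)$. The left side becomes the contribution of $G_i$ to $\mathrm{OPT}_k$. Since $J_i$ is independent of the original pool, the right side is at most the contribution of $G_i$ under the quota. ∎

Every realization of this quota has $(k-r)+gr=k+r(g-1)$ slots. Some realization is at least as good as the average, which proves Theorem 1.4.

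**Noisy evaluations.** Suppose the committee sees independent noisy signals, possibly with group-dependent noise as in [7], and orders each group by conditional expected potential. If these conditional expectations satisfy our hypotheses, we can apply Theorem 1.4 to them. The quota then matches the best selection of $k$ candidates that a Bayesian observer of all the signals could make.

## 4 Lower Bounds on the Number of Finalists

Suppose the distributions are identical and the bias is infinite. The committee's ranking then reveals only the order within each group, which is independent of the sorted potentials. If a procedure selects the $j$th best member of $G_i$ with probability $\pi_{ij}$, its expected utility is
$$\sum_{i,j}\pi_{ij}\,\mu_{j:n_i},\tag{5}$$
where $\mu_{j:n}$ is the expected $j$th largest of $n$ draws.

Theorem 1.5 and Proposition 1.2 are proved in Appendix C. The construction for the theorem uses one large group and $g-1$ groups of size $r$, and the argument runs as follows:

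1. The tail is so heavy that every member of every small group must be selected.
2. The small groups rarely displace anyone in the large group, which therefore still needs almost $k$ slots.
3. By (5), no other use of the slots does better.

The fractional bound of Theorem 1.3 is also best possible in the worst case, for two groups and $0<r<1$. Take $m=n=k=1$ and $Q(u)=((1-u)/u)^r$. Every finalist is worth $\mathbb E[Z]$ in (5), while
$$\mathrm{OPT}_1=2\int_0^1(1-u)Q(u)\,du=(1+r)\,\mathbb E[Z].$$
So $r$ extra slots are needed.

## 5 Conclusion

Whether the Rooney Rule improves on a biased committee is a delicate question. What it takes to match an unbiased committee has a simpler answer: for regular distributions, a suitable quota and one more slot for each additional group.

Two directions remain open. First, our result for non-identical distributions requires an integer $r$, and we do not know whether it holds for fractional $r$. Second, we have followed [10] in ending the process at the list of finalists. Interventions at this stage can behave quite differently when the later evaluation and hiring are modeled [9], and it would be interesting to know what an extra slot is worth there.

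## A Missing Proofs for Section 2

*Proof of Lemma 2.1.* For $1\le j<n$, the derivative of $P_{n,j}$ is a positive multiple of $u^{j-1}(1-u)^{n-j-1}$, while $P_{n,n}=0$. Using $a+b=k+1$, we get constants $C_0>0$ and $C_1,C_2\ge0$ with
$$\frac{W'(u)}{u^{k-1}(1-u)^{N-k-1}}=C_0-\frac{C_1}{u^{k-a}(1-u)^{n-b+1}}-\frac{C_2}{u^{k-b}(1-u)^{m-a+1}} .$$
A function $u^{-p}(1-u)^{-q}$ with $p,q\ge0$ is log-convex, and hence convex. So the right side is concave, and $\{W'>0\}$ is an interval $(u_1,u_2)$, possibly empty.

We have $W(0)=0$ and $W(1)\ge N-m-n=0$. If the interval is empty, then $W$ is identically zero. Otherwise $W\le W(0)=0$ on $[0,u_1]$, $W$ increases on $[u_1,u_2]$, and $W\ge W(1)\ge0$ on $[u_2,1]$. ∎

*Proof of Lemma 2.2.* Extend the harmonic numbers to $x\ge0$ by $H(x)=\sum_{i\ge1}\big(\frac1i-\frac1{i+x}\big)$. Integrating the binomial probabilities term by term gives, for $1\le j\le n$,
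$$n\int_0^1\frac{1-u}{u}P_{n,j}(u)\,du=\sum_{i=j}^{n-1}\frac{n-i}{i}=n\big(H(n)-H(j-1)\big)-(n-j+1).$$
Since $N-k+1=(m-a+1)+(n-b+1)$, the integral in the lemma equals $\Phi(m)$, where
$$\Phi(x)=N\big(H(N)-H(k-1)\big)-x\big(H(x)-H(a-1)\big)-(N-x)\big(H(N-x)-H(b-1)\big).$$

The function $xH(x)=\sum_i\frac{x^2}{i(i+x)}$ is convex, so $\Phi$ is concave on $[0,N]$. Let $t=N/k>1$. By the choice of $a$, we have $t(a-1)\le m\le ta$. It therefore suffices to show that $\Phi\ge0$ at these two endpoints. They are exchanged by swapping $a$ with $b$ and $x$ with $N-x$, so we consider only $x=ta$, where $N-x=t(b-1)$.

Let $\Delta(z)=H(tz)-H(z)$. Using $H(k)-H(k-1)=1/k$ and $H(a)-H(a-1)=1/a$,
$$\begin{aligned}\frac{\Phi(ta)}{t}&=\big(k\Delta(k)+1\big)-\big(a\Delta(a)+1\big)-(b-1)\Delta(b-1)\\&=a\big(\Delta(k)-\Delta(a)\big)+(b-1)\big(\Delta(k)-\Delta(b-1)\big).\end{aligned}$$
It remains to show that $\Delta$ is nondecreasing. For $z>0$,
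$$zH'(z)=z\int_0^\infty\frac{se^{-sz}}{e^s-1}\,ds=\int_0^\infty e^{-v}\,\frac{v/z}{e^{v/z}-1}\,dv .$$
This increases with $z$, because $s/(e^s-1)$ decreases with $s$. Hence $z\Delta'(z)=tzH'(tz)-zH'(z)\ge0$. ∎

*Proof of the converse in Theorem 2.3.* Identity (4) holds for every distribution. Suppose $T_n(s)$ is nonincreasing in $n$ for all $s$. Then $\mathbb E[U'\rho(U')]/\mathbb E[U']\ge\mathbb E[\rho(U')]$ whenever $r<j<n$. Weighting a beta density by $u$ raises its first parameter by $1$. So for each integer $d\ge1$,
$$M(j,d)=\mathbb E\big[\rho(\mathrm{Beta}(j-r,\,d+r))\big]$$
is nondecreasing in the integer $j>r$.

Let $u$ be a continuity point of $Q$, take $j=\lfloor du/(1-u)\rfloor$, and let $d\to\infty$. The beta distributions converge to the point mass at $u$. Markov's inequality gives $\rho(v)\le\mathbb E[Z]\,v^{-1}(1-v)^{-r}$, and this bound has bounded second moments along the sequence. Hence $M(j,d)\to\rho(u)$.

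It follows that $\rho$ is nondecreasing on the continuity points of $Q$, which are dense. A jump of $Q$ would be a downward jump of $\rho$, so $Q$ is continuous and $\rho$ is nondecreasing everywhere. Continuity gives $Q(1-F(t))=t$ whenever $0<F(t)<1$. On this range the expression in Definition 1 equals $\rho(1-F(t))^{1/r}$, which is nonincreasing. It is $+\infty$ to the left of this range and $0$ to the right. ∎

## B Missing Proofs for Section 3

*Proof of Lemma 3.1.* The case $y=0$ is an equality. Rescaling preserves spread, so we may take $y=1$.

**The extremal case.** Suppose first that the variables are $V_i^r$, where $\Pr[V_i>\tau]=w_i/(w_i+\tau)$ for $\tau>0$, with $w_i>0$. These variables have infinite means, but $\mathbb E[x_j]$ is finite because $\Pr[x_j>t]=O(t^{-j/r})$ and $j>r$.

Let $e_q$ be the $q$th elementary symmetric polynomial, and let $w_{-i}$ be the vector $w$ with $w_i$ removed. Summing over the candidate in position $j$, we find that $v_j=x_j^{1/r}$ has density
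$$f_j(\tau)=\frac{\tau^{n-j}}{\prod_l(w_l+\tau)}\sum_i\frac{w_i\,e_{j-1}(w_{-i})}{w_i+\tau}.$$
Therefore
$$L(\tau):=\frac{\tau^rf_j(\tau)}{f_{j-r}(\tau)}=\sum_i\omega_i(\tau)\,\kappa_i,\qquad\kappa_i=\frac{e_{j-1}(w_{-i})}{e_{j-r-1}(w_{-i})},$$
where the weights $\omega_i(\tau)$ sum to $1$ and are proportional to $w_i\,e_{j-r-1}(w_{-i})/(w_i+\tau)$.

Each ratio $e_q/e_{q-1}$ is nondecreasing in each of its positive variables. To see this, single out a variable $z$ and write $\hat e$ for the polynomials in the others, with $\hat e_{-1}=0$. The ratio is
$$\frac{\hat e_q+z\hat e_{q-1}}{\hat e_{q-1}+z\hat e_{q-2}} .$$
Its derivative has the sign of $\hat e_{q-1}^{\,2}-\hat e_q\hat e_{q-2}$, which is nonnegative by Newton's inequalities.

Now $\kappa_i$ is a product of $r$ such ratios. If $w_i\ge w_l$, then $w_{-i}$ is obtained from $w_{-l}$, up to order, by lowering one entry. So $\kappa_i\le\kappa_l$, and therefore
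$$L'(\tau)=-\frac12\sum_{i,l}\omega_i\omega_l\,(\kappa_i-\kappa_l)\Big(\frac1{w_i+\tau}-\frac1{w_l+\tau}\Big)\le0 .$$
Chebyshev's association inequality now gives
$$\mathbb E\big[x_j\mathbf 1_{x_j>1}\big]=\mathbb E\big[L(v_{j-r})\mathbf 1_{v_{j-r}>1}\big]\le\mathbb E[L(v_{j-r})]\Pr[v_{j-r}>1]=\mathbb E[x_j]\Pr[x_{j-r}>1].$$

**The general case.** Let the potentials be $Z_1,\dots,Z_n$. Put $\pi=\Pr[x_{j-r}>1]$ and
$$A=\mathbb E\big[x_j\mathbf 1_{x_j>1}\big]=\Pr[x_j>1]+\int_1^\infty\Pr[x_j>t]\,dt,$$
$$B=\mathbb E\big[x_j\mathbf 1_{x_j\le1}\big]=\int_0^1\big(\Pr[x_j>t]-\Pr[x_j>1]\big)\,dt .$$
We must show that $(1-\pi)A\le\pi B$. We may assume that $\pi<1$ and $A>0$.

Let $p_i=\Pr[Z_i>1]$. Define independent variables $Z_i^*$ to be $\infty$ if $p_i=1$, to be $0$ if $p_i=0$, and otherwise to be $V_i^r$ with $w_i=p_i/(1-p_i)$. By Definition 1,
$$\Pr[Z_i>t]\le\Pr[Z_i^*>t]\ \text{ for }t\ge1,\qquad\Pr[Z_i>t]\ge\Pr[Z_i^*>t]\ \text{ for }0<t\le1 .$$
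The probability that at least $j$ of several independent events occur is nondecreasing in the probability of each. So the corresponding starred quantities satisfy $A\le A^*$, $B\ge B^*$ and $\pi=\pi^*$.

Let $d$ be the number of indices with $p_i=1$. Since $\pi<1$, we have $d<j-r$. Since $A>0$, at least $j$ indices have $p_i>0$. Thus $x_j^*$ and $x_{j-r}^*$ are the order statistics of ranks $j-d$ and $j-d-r\ge1$ among the nondegenerate $Z_i^*$. The extremal case applies to them, and
$$(1-\pi)A\le(1-\pi)A^*\le\pi B^*\le\pi B .\qquad∎$$

## C Missing Proofs for Section 4

We use the following beta integral. If $Q(u)=u^{-\gamma}$ with $\gamma>0$, then
$$\mu_{j:n}=\frac{\Gamma(n+1)\,\Gamma(j-\gamma)}{\Gamma(n+1-\gamma)\,\Gamma(j)}\quad\text{for }j>\gamma,\qquad\mu_{j:n}=\infty\quad\text{for }j\le\gamma.\tag{6}$$

*Proof of Theorem 1.5.* Take one group of size $M>k$ and $g-1$ groups of size $r$, so that $N=M+r(g-1)$. For $0<\eta<1$, let $Q_\eta(u)=(\eta+(1-\eta)u)^{-r}$. This defines a bounded distribution without atoms. On its support, the expression in Definition 1 equals $(1-\eta t^{1/r})/(1-t^{-1/r})$, so its spread is at most $r$. When $r=1$, we may instead use the power law $Q_\eta(u)=u^{-1/(1+\eta)}$.

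In either case $Q_\eta(u)$ increases to $u^{-r}$ as $\eta\downarrow0$. By monotone convergence and (6), $\mu_{j:n}\to\infty$ for $j\le r$, and $\mu_{j:n}\to\binom nr/\binom{j-1}r$ for $j>r$. Put $\lambda=\mu_{k+1:M}$. Then $\lambda\to\binom Mr/\binom kr$, and
$$R_N(k)-R_M(k)\ \to\ \left[\binom Nr-\binom Mr\right]\sum_{i=k}^{M-1}\binom ir^{-1}+\binom Nr\sum_{i=M}^{N-1}\binom ir^{-1}.$$
As $M$ grows with $k,r,g$ fixed, this limit is $O(M^{r-1}\log M)$, while the limit of $\lambda$ has order $M^r$. So we can fix $M$ large, and then $\eta$ small, such that
$$R_N(k)-R_M(k)<\varepsilon\lambda\qquad\text{and}\qquad\mu_{r:r}\ge\lambda .$$

Consider the $K=k+r(g-1)$ positions consisting of the top $k$ in the large group and all positions in the small groups. Each has expected potential at least $\lambda$, and every other position has expected potential at most $\lambda$. The total expected potential of these $K$ positions is
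$$N\mathbb E[Z]-R_M(k)=\mathrm{OPT}_k+R_N(k)-R_M(k)<\mathrm{OPT}_k+\varepsilon\lambda .$$
Hence any probabilities $\pi_{ij}$ satisfy
$$\sum_{i,j}\pi_{ij}(\mu_{j:n_i}-\lambda)<\mathrm{OPT}_k-(K-\varepsilon)\lambda .$$
If $\sum_{i,j}\pi_{ij}\le K-\varepsilon$, then the expected utility (5) is less than $\mathrm{OPT}_k$. ∎

*Proof of Proposition 1.2.* Let $\gamma=1/(1+\delta)$ and $h(j)=\Gamma(j+1-\gamma)/\Gamma(j)$, with $h(0)=0$. Then $h$ is increasing and $h(j)\sim j^{1-\gamma}$. Since $h(j)-h(j-1)=(1-\gamma)\Gamma(j-\gamma)/\Gamma(j)$, summing (6) gives
$$\frac{S_n(j)}{n}=\frac{h(j)}{(1-\gamma)h(n)}\qquad\text{for } j\le n.$$

Condition on the set of $X$-candidates whose potential exceeds $\beta$, and let $D$ be its size. The committee's estimates of these candidates and of the $n$ $Y$-candidates are $n+D$ independent draws from the original power law. All other estimates are lower. With $K\le n$ finalists, each of these $n+D$ candidates therefore contributes $S_{n+D}(K)/(n+D)$ in expected estimated value. The true contribution of an $X$-candidate is $\beta$ times as large, so the expected utility is
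$$\frac{h(K)}{1-\gamma}\;\mathbb E\left[\frac{n+\beta D}{h(n+D)}\right].$$

As $n\to\infty$, we have $D/n\to c$ in probability, with $D/n\le\alpha$. The ratio of this utility to $\mathrm{OPT}_k$ therefore tends to
$$\theta\,\frac{h(K)}{h(k)},\qquad\theta=\frac{1+\beta c}{(1+\alpha)^\gamma(1+c)^{1-\gamma}} .$$
Since $\beta c=\alpha^\gamma c^{1-\gamma}$ and $c\ne\alpha$, Hölder's inequality gives $\theta<1$. The least $K$ for which the limiting ratio reaches $1$ is $(\theta^{-1/(1-\gamma)}+o(1))k$, and $\theta^{-1/(1-\gamma)}=\Lambda$. ∎
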